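# On the memory of recursive estimators in nonparametric median regression

Claude

*Autonomous unpublished manuscript*

**Summary.** A signal of Hölder smoothness $\alpha$ is observed at $n$ successive points in independent noise with zero median and has to be estimated on line. The sign recursion behind Belitser's pseudovalues is essentially a finite automaton. We ask how many states any recursive estimator needs.

For every $\alpha>0$ we find, up to a constant factor, the least number of states with which the minimax rate is attained. It is $n^{2\alpha/(2\alpha+1)}$ for $\alpha\le1$, where the sign recursion turns out to be optimal, and it is $n$ for $\alpha=2$. For the uniform error we find the whole trade-off between memory and accuracy, up to logarithms. Finally, we consider recursions which, like the sign recursion, do not use the time index. For $\alpha>1$ the minimax rate then costs an additional factor $n^{(\alpha-1)/(2\alpha+1)}$ in the number of states, again sharply up to logarithms.

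*AMS subject classifications.* Primary: 62G08, 62L20; secondary: 62G35, 68Q17.

*Key words and phrases:* finite memory, minimax filtering, nonparametric median, recursive algorithm.

## 1 Introduction

A signal $\theta$ is to be tracked from the observations
$$X_k=\theta(x_k)+\xi_k,\qquad x_k=k/n,\quad k=0,\dots,n,\tag{1}$$
which arrive one at a time. Write $\theta_k=\theta(x_k)$. The signal lies in the class
$$\mathcal H_\alpha=\Big\{\theta:\ |\theta^{(j)}(0)|\le H,\ j\le r;\ \ |\theta^{(r)}(u)-\theta^{(r)}(v)|\le L|u-v|^{\alpha-r},\ u,v\in[0,1]\Big\},$$
where $r$ is the largest integer smaller than $\alpha$. Put $\beta=\min\{\alpha,1\}$. Fix $B$ such that, throughout $\mathcal H_\alpha$, we have $|\theta^{(j)}|\le B$ for $j\le r$ and $|\theta(u)-\theta(v)|\le B|u-v|^\beta$.

The noises are independent. Their densities $f_k$ are unknown, may differ from each other, and are subject to two conditions:

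**N1.** each $f_k$ has median zero;

**N2.** $f_k\ge p$ on $[-\delta,\delta]$, where $p,\delta>0$ are given and $2p\delta<1$.

Under stronger conditions, Belitser [2], following [3] and [4], uses a recursion that moves the current estimate by a step $\gamma_n$ towards the new observation. His risk bound misses the minimax rate by a logarithm for $\alpha\le1$, which he interprets as a price for recursiveness, and by a power of $n$ for $\alpha>1$. His pseudovalues are designed to recover the loss.

If real numbers can be stored, recursiveness is no restriction; see [12] for rate-optimal linear recursions in mean regression. The sign recursion is more economical than that. Apart from boundary corrections, it stays on the lattice $\gamma_n\mathbb Z$. The mesh of this lattice is about the *square* of the estimation error, so half of the stored digits are insignificant. Are these digits necessary? How much more memory do the faster rates require? This paper answers both questions.

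Inference with finitely many states has mostly been studied for a fixed parameter; see [11] and the survey [5]. Leighton and Rivest [13] showed that a time-invariant machine needs of order $\varepsilon^{-2}$ states to estimate a probability within $\varepsilon$. For time-varying machines, [6] and [7] determine when testing the bias of a coin requires polynomially many states, and [16] studies the cost of working counters in estimating a fixed mean vector. The memory bounds of [15] concern one-pass estimation of an entire curve. We know of no earlier determination of the number of states needed to track a smooth signal.

The main difficulty is in the lower bounds. Only the current level of the signal is reported, yet we must show that every estimator also stores its derivatives, a counter and, if none is supplied, a clock, and that these costs multiply. Our starting point is the comparison of spread and second moment used for the overhang problem in [14]. The constructions borrow the zooming quantizer of [8] and the backtracking of [10].

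Below, $c$ and $C$ denote positive constants not depending on $n$, and all assertions are for sufficiently large $n$. We write $u_n\preceq v_n$ if $u_n\le v_n(\log n)^C$, and $u_n\approx v_n$ if this holds in both directions. The symbol $\asymp$ means equality up to constant factors.

## 2 Recursions with finitely many states

A *recursion with $S$ states* has the form
$$M_{k+1}=F_k(M_k,X_k,U_k),\qquad \hat\theta_k=g_k(M_k),\qquad M_k\in\{1,\dots,S\}.$$
Here $M_0$ is fixed, and the $U_k$ are independent uniform variables, independent of the noises. The measurable maps $F_k$ and $g_k$ are arbitrary and may depend on $n$. The recursion is *autonomous* if they do not depend on $k$.

To allow for burn-in, let $K_n=\{k:n/2\le k\le n\}$. A recursion has *pointwise accuracy* $\varepsilon$, respectively *uniform accuracy* $\varepsilon$, if
$$\max_{k\in K_n}E_\theta|\hat\theta_k-\theta_k|\le\varepsilon,\qquad\text{respectively}\qquad P_\theta\Big(\max_{k\in K_n}|\hat\theta_k-\theta_k|>\varepsilon\Big)\le n^{-4},$$
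for all $\theta\in\mathcal H_\alpha$ and all noises satisfying N1 and N2.

The basic example is the recursion of [2], with the logarithm removed from the step and with truncation at the boundary. Let $\gamma=n^{-2\beta/(2\beta+1)}$, $\hat\theta_0=0$ and
$$\hat\theta_{k+1}=\big[\hat\theta_k+\gamma\,\mathrm{sign}(X_k-\hat\theta_k)\big],\tag{2}$$
where the brackets denote truncation at $\pm\gamma\lceil B/\gamma\rceil$. This recursion is autonomous and has at most $C/\gamma$ states. Its risk follows from a standard drift calculation.

**Proposition 1** *The recursion (2) has pointwise accuracy $Cn^{-\beta/(2\beta+1)}$.*

*Proof.* Fix $l\in K_n$. For $k\le l$ we have $|\theta_k-\theta_l|\le\Delta_k:=B\gamma^{1/2}(1+\gamma(l-k))$. Put $w_k=(|\hat\theta_k-\theta_l|-\Delta_k)_+$, a bounded sequence.

If $w_k=0$, then $w_{k+1}\le2\gamma$. Otherwise $w_{k+1}\le|w_k+\gamma s_k+B\gamma^{3/2}|$, where $s_k=\mathrm{sign}(X_k-\hat\theta_k)\,\mathrm{sign}(\hat\theta_k-\theta_l)$ has conditional mean at most $-2p\min\{w_k,\delta\}\le-cw_k$. In both cases the conditional mean of $w_{k+1}^2$ is at most $(1-c\gamma)w_k^2+C\gamma^2$. Hence $Ew_l^2\le Ce^{-c\gamma l}+C\gamma\le C\gamma$. □

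## 3 The number of states

Let
$$\psi_n=n^{-\alpha/(2\alpha+1)},\qquad \kappa=\frac{1}{2\alpha+1}\Big(\alpha+\sum_{j=0}^r(\alpha-j)\Big).$$

**Theorem 1** *For every $C_0$ there is $c>0$ such that any recursion with pointwise accuracy $C_0\psi_n$ has at least $cn^\kappa$ states. Conversely, some nonrandomized recursion with at most $Cn^\kappa$ states has pointwise accuracy $C\psi_n$. For $\alpha\le1$, (2) is such a recursion.*

Thus the insignificant digits of (2) cannot be dispensed with. The next theorem covers all polynomial accuracies.

**Theorem 2** *Let $0<a\le\alpha/(2\alpha+1)$ and $\varepsilon=C_0(\log n/n)^a$, where $C_0$ is a sufficiently large constant. The least number of states of a recursion with uniform accuracy $\varepsilon$ is $\approx n^{\sigma(a)}$, where*
$$\sigma(a)=a+\big((3+1/\beta)a-1\big)_++\sum_{j=2}^r\big((2j+1)a-j\big)_+ .$$
*In particular, $\sigma(\alpha/(2\alpha+1))=\kappa$.*

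For $\alpha\le1$, Theorem 1 shows that knowing the time index saves no memory at the minimax rate. For smoother signals it does.

**Theorem 3** *Let $\alpha>1$ and $\varepsilon=C_0(\log n/n)^{\alpha/(2\alpha+1)}$, where $C_0$ is a sufficiently large constant. The least number of states of an autonomous recursion with uniform accuracy $\varepsilon$ is*
$$\approx n^{\kappa+(\alpha-1)/(2\alpha+1)}.$$

**Remark 1** An estimator that stores only its significant digits has $\approx1/\varepsilon$ states. By Theorem 2 this suffices exactly when $a\le\beta/(3\beta+1)$. Its uniform error therefore cannot be polynomially smaller than $n^{-1/4}$, however smooth the signal is. For $\alpha=2$ we have $\sigma(a)=\max\{a,5a-1\}$, and the minimax rate takes about $n$ states with the time index and $n^{6/5}$ without it.

**Remark 2** The lower bounds hold already for identically distributed noises with any known density whose logarithm is Lipschitz, such as the Cauchy or the logistic density. The constructions use each $X_k$ through a single sign. So neither ignorance of the noise nor the restriction to signs affects the exponents.

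**Remark 3** The recursion constructed for Theorem 3 is randomized. We do not determine the analogue of the whole curve $\sigma$ for autonomous recursions or for pointwise accuracy.

The theorems follow from five lemmas, which are proved in Section 4. Put
$$J_q(h,\rho)=\prod_{j=0}^q\max\{1,h^j/\rho\}.$$
Up to a constant, this is the number of polynomials of degree $q$ with bounded coefficients that can be told apart with precision $\rho$ on an interval of length $h$.

**Lemma 1** *Let $q\in\{0,r\}$ and $\alpha_q=\min\{\alpha,q+1\}$. There are constants $\lambda_0,c_1>0$ with the following property. Let $n^{-1}\le\rho\le n^{-c}$, $\lambda\ge\lambda_0$, and let $N\ge1$ be an integer. Suppose that $h=N\lambda/(n\rho^2)$ satisfies $h^{\alpha_q}\le c_1\rho$, and put $J=J_q(h,\rho)$. Then some nonrandomized recursion with at most*
$$C\big(J+\lambda\rho^{-1}(1+J/N)\big)$$
*states has pointwise accuracy $C\rho$. If $\lambda=6\log n$, it also has uniform accuracy $C\rho$.*

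**Lemma 2** *In the setting of Theorem 3, some autonomous recursion with $S\preceq n^\kappa/(n\varepsilon^3)$ states has uniform accuracy $\varepsilon$.*

**Lemma 3** *Pointwise accuracy $\varepsilon=C_0\psi_n$ implies $S\ge c\,\varepsilon^{-1}J_r(\varepsilon^{1/\alpha},\varepsilon)$.*

**Lemma 4** *In the setting of Theorem 2, uniform accuracy $\varepsilon$ implies*
$$c\,\varepsilon^{-3}\le S\sum_{1\le t\le Cn\varepsilon^{1/\alpha}}\frac1{J_r(\max\{t,\varepsilon^{-2}\}/n,\ \varepsilon)}.$$

**Lemma 5** *In the setting of Theorem 3, an autonomous recursion with uniform accuracy $\varepsilon$ satisfies $n^\kappa/(n\varepsilon^3)\preceq S$.*

*Proof of the theorems.* For Theorem 1, note that $\psi_n^{-1}J_r(\psi_n^{1/\alpha},\psi_n)=n^\kappa$. Use Lemma 3, Proposition 1, and Lemma 1 with $q=r$, $N=1$, $\lambda=\lambda_0$ and $\rho=C\psi_n$.

For the upper bound in Theorem 2, use Lemma 1 with $\lambda=6\log n$ and $\rho=\varepsilon/C$. If $a\le\beta/(2\beta+1)$, take $q=0$ and $N=\lfloor n\rho^2(c_1\rho)^{1/\beta}/\lambda\rfloor\ge1$. This gives $S\preceq\varepsilon^{-1}+\varepsilon^{-4-1/\beta}/n$. Otherwise $\alpha>1$ and $a>1/3$, and $q=r$, $N=1$ give the exponent $5a-1+\sum_{j=2}^r((2j+1)a-j)_+$.

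For the lower bound, constant signals show that $S\ge c/\varepsilon$. If $r=0$, Lemma 4 gives $S\ge c\varepsilon^{-4-1/\alpha}/n$. If $r\ge1$, bound the first two factors of $J_r$ from below by $1/\varepsilon$ and $t/(n\varepsilon)$, and sum over $t$. This yields
$$S\ge\frac{c}{\varepsilon^5n\log n}\prod_{j=2}^r\max\{1,n^{-j}\varepsilon^{-2j-1}\}.$$
These bounds match the upper ones.

Theorem 3 follows from Lemmas 2 and 5, since $1/(n\varepsilon^3)\approx n^{(\alpha-1)/(2\alpha+1)}$. □

## 4 Proof of Lemmas

**Proof of Lemma 1.** The recursion stores a polynomial on a lattice of variable mesh and corrects it by sign tests.

*Constants.* All polynomials have degree at most $q$, and $\|Q\|$ is the largest absolute value of a coefficient. With $A=4^{q+1}$ we have $\|Q(\cdot+v)\|\le A\|Q\|$ for $0\le v\le2$. Let $z=2q+4$, so that $2^z=4A$.

By Lagrange interpolation there is $C_2=C_2(q)$ such that $\|Q\|\le C_2$ whenever $|Q|\le6$ at $q+1$ points of $[0,1]$ at mutual distances at least $1/(2q+1)$. Fix an integer $K\ge2AC_2+4$. Let $b_0=(q+1)K+3$, and let $N_0\ge q^2K$ be a positive multiple of $2q+1$. Put
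$$\ell=\lceil\lambda/(2p^2\rho^2)\rceil,\qquad d=\lceil\lambda/(2p\rho)\rceil,\qquad m=N_0(2b_0+1)N\ell.$$
Since $m/n\asymp h$, we may redefine $h=m/n$.

*Epochs.* Divide time into epochs of $m$ steps. If epoch $e$ begins at $k_e$, the *reading* at time $k$ is $u_k=(k-k_e)/m$. Let $\Pi_e$ be the Taylor polynomial of degree $q$ at zero of $u\mapsto\theta(x_{k_e}+hu)$. It lies in the box $\mathcal B$ of polynomials whose $j$-th coefficient is at most $Bh^j$ in absolute value.

The Taylor remainders are at most $Ch^{\alpha_q}\le\rho/2$ if $c_1$ is small. Hence, with $v_e=1$,
$$|\theta_k-\Pi_e(u_k)|\le\rho\ \text{ during epoch }e,\qquad \|\Pi_{e+1}-\Pi_e(\cdot+v_e)\|\le\rho.\tag{3}$$
For later use, the analysis will allow any $u_k\in[0,2]$ and $v_e\in[1,2]$ satisfying (3).

Let $\rho_i=2^i\rho$ for $0\le i\le i_*$, where $i_*$ is the first index with $\rho_{i_*}\ge2B$. Let $[Q]_i$ be obtained by truncating the coefficients of $Q$ to $\mathcal B$ and rounding them towards zero to multiples of $\rho_i$. During an epoch the recursion holds a pair $(i,Q)$ with $Q=[Q]_i$ and outputs $Q(u_k)$. There are at most $CJ$ such pairs, because the number of constant coefficients decreases geometrically in $i$. The initial pair is $(i_*,0)$.

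*Tests.* Cut $[0,1]$ into $N_0$ equal blocks. Cut each block into equal parts, one for each integer $b$ with $|b|\le b_0$, and each part into $N$ slots of $\ell$ observations. Divide the pairs $(i,Q)$ into $N$ groups of almost equal size. In each part, a pair uses only the slot assigned to its group.

In that slot a counter adds up the signs of $X_k-Q(u_k)-b\rho_i$, and it is frozen if it reaches $\pm d$. The sign $y$ of its final value is the *answer*, which is kept until the end of the epoch. The number of answers is bounded, and at any time only one group has a running counter. This gives the stated number of states.

Suppose that $\theta_k$ exceeds the threshold by at least $\rho$ throughout a slot. Then the signs have means at least $2p\rho$. The gambler's ruin bound and Hoeffding's inequality give
$$P(y=-1)\le e^{-4p\rho d}+e^{-2p^2\rho^2\ell}\le2e^{-\lambda}.$$
The opposite case is symmetric, and a longer slot only improves the bound.

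Say that a polynomial $D$ *agrees* with a test if $y(D(u)-b)\ge-2$ for some $u$ in the closed block of that test. Call the epoch *correct* if $D_e=(\Pi_e-Q)/\rho_i$ agrees with all its tests. By (3), an epoch is incorrect with conditional probability at most $Ce^{-\lambda}$.

Call $D$ *admissible* if $\|D\|\le K$ and $D$ agrees with all tests. We claim that in a correct epoch
$$\|D_e-D\|\le C_2\quad\text{for every admissible }D.\tag{4}$$
On a given block, $D$ oscillates by at most 1. Let $b$ be the least integer exceeding $\max D+2$ on this block; then $|b|\le b_0$. Since $D$ agrees, the answer for $b$ is $-1$. Since $D_e$ agrees, $D_e(u)\le b+2\le D(u)+6$ somewhere in the block. Symmetrically, $D_e\ge D-6$ somewhere in the block. By continuity every block contains a point where $|D_e-D|\le6$, and (4) follows.

*Update.* If an admissible $D$ exists, choose one by a fixed rule and put $Q^*=Q+\rho_iD$ and $i'=(i-1)_+$. Otherwise put $Q^*=Q$ and $i'=\min\{i+z,i_*\}$. The next pair is $(i',Q_{\rm new})$ with $Q_{\rm new}=[Q^*(\cdot+v_e)]_{i'}$. By (3),
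$$\|\Pi_{e+1}-Q_{\rm new}\|\le A\|\Pi_e-Q^*\|+2\rho_{i'}.\tag{5}$$

Let $j$ be the least nonnegative integer with $\|D_e\|\le2^jK$, let $j'$ be its value in the next epoch, and put $\Phi_e=i+(z+1)j$. Note that $j=0$ whenever $i=i_*$. There are three cases.

- The epoch is correct and an admissible $D$ exists. Then (4) and (5) give $j'=0$.
- The epoch is correct and none exists. Then $j\ge1$, for otherwise $D_e$ would be admissible. Either $i'=i_*$, or the right side of (5) is at most $(2^{j-2}K+2)\rho_{i'}\le2^{j-1}K\rho_{i'}$. In both situations $j'\le j-1$.
- The epoch is incorrect. Still $\|\Pi_e-Q^*\|\le2^{j+1}K\rho_i$, so $j'\le j+z+1$.

Thus $\Phi_{e+1}\le(\Phi_e-1)_+$ after a correct epoch, and $\Phi_{e+1}\le\Phi_e+C$ always. Moreover $\Phi_0=i_*$, and the error during epoch $e$ is at most $C2^{\Phi_e}\rho$.

For large $\lambda_0$ we get $E4^{\Phi_{e+1}}\le1+\frac12E4^{\Phi_e}$. Hence $E4^{\Phi_e}\le3$ for $e\ge2i_*$. These first epochs take $O(m\log n)=o(n)$ steps, which proves pointwise accuracy. If $\lambda=6\log n$, all epochs are correct with probability $1-O(n^{-5})$, and then $\Phi_e=0$ for $e\ge i_*$. □

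**Proof of Lemma 2.** Use the preceding construction with $q=r$, $N=1$, $\lambda=6\log n$, $\rho=\varepsilon/C$, and with $m$ doubled. Then $J/\rho\approx n^\kappa$, and $h/\rho\approx1/(n\varepsilon^3)$ grows as a power of $n$. We make two changes.

First, the readings come from an internal clock, the discrete version of the Erlang clock of [1]. Let $N_1=\lceil(h/\rho)^2\log^2n\rceil\le m$. The reading is reset to zero at the start of an epoch and increases by $1/N_1$ whenever $U_k\le N_1/m$. The epoch ends when the reading reaches $v_e$.

Apply Bernstein's inequality to all time intervals of length at most $3m$. Outside an event of probability $O(n^{-5})$ that depends only on the $U_k$, all readings satisfy
$$|u_k-(k-k_e)/m|\le C(\log n/N_1)^{1/2}=o(\rho/h).$$
Condition on such $U_k$. Every test then receives at least $\ell$ observations. Also (3) holds, because the nonconstant coefficients of $\Pi_e$ are $O(h)$. So the proof of uniform accuracy applies.

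Second, we choose $v_e$ so that few pairs can occur. Let $\omega$ be the largest number $2^j\rho_{i'}$, $j\ge0$, not exceeding $\max\{\rho_{i'},\operatorname{osc}_{[1,2]}Q^*\}$. By continuity there is $v_e\in[1,2]$ with $Q^*(v_e)$ within $\rho_{i'}$ of $\omega\mathbb Z$. By equivalence of norms on polynomials, $|(Q^*)'(v_e)|\le C\omega$. The number $v_e$ is a function of the stored pair and answers, so it needs no memory.

For given $i'$ and $\omega\le C$, the constant coefficient of $Q_{\rm new}$ has at most $C/\omega$ possible values, and the linear one at most $C\omega/\rho$. Together they have at most $C/\rho$ values, in place of the factor $h/\rho^2$ in $J$. There are $O(\log^2n)$ choices of $(i',\omega)$, so the number of reachable pairs is $\preceq J\rho/h$. Including the counter and the clock,
$$S\preceq(J\rho/h)\,d\,N_1\approx(J/\rho)(h/\rho).\qquad\square$$

The lower bounds rest on the following inequality. It adapts the argument of [14, Section 5.2] to processes with drift.

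**Lemma 6** *Let $V_0,\dots,V_T\in[0,1]$ be adapted to a filtration $\{\mathcal F_t\}$, and put*
$$\mu_t=E[V_{t+1}-V_t\mid\mathcal F_t],\qquad w_t=E\big[|V_{t+1}-V_t|\,\big|\,\mathcal F_t\big].$$
*Suppose that $|\mu_t|\le\eta w_t$ and $|EV_T-EV_0|\ge1/3$. For nonrandom finite sets $\mathcal V_t$, let*
$$N=\sum_{t<T}|\mathcal V_t|,\qquad R=\sum_{t<T}P(V_t\notin\mathcal V_t,\ w_t>1/T).$$
*Then $N^{1/3}+R^{1/2}+1\ge1/(5\eta)$.*

*Proof.* Let $\Gamma=1+2\sum E|\mu_t|$. Since $\sum E|\mu_t|\ge1/3$, we have $\Gamma\le5\eta\sum Ew_t$. Summing the increments of $EV_t^2$ gives $\sum Ew_t^2\le\Gamma$.

Let $V'$ be an independent copy of the process, and let $\pi_t(v)=P(V_t=v)$. With $\operatorname{sgn}0=0$,
$$|V_{t+1}-V'_t|-|V_t-V'_t|\ge\operatorname{sgn}(V_t-V'_t)(V_{t+1}-V_t)+I\{V_t=V'_t\}|V_{t+1}-V_t|,$$
$$|V_{t+1}-V'_{t+1}|-|V_{t+1}-V'_t|\ge\operatorname{sgn}(V'_t-V_{t+1})(V'_{t+1}-V'_t).$$
Taking expectations and summing over $t$ gives $\sum E[w_t\pi_t(V_t)]\le\Gamma$. Also $\sum E[I\{V_t\in\mathcal V_t\}/\pi_t(V_t)]\le N$.

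On $\{V_t\in\mathcal V_t\}$ write $w_t=(w_t^2)^{1/3}(w_t\pi_t)^{1/3}\pi_t^{-1/3}$ and apply Hölder's inequality. On the complement, apply the Cauchy–Schwarz inequality to the terms with $w_t>1/T$. This gives
$$\sum Ew_t\le\Gamma^{2/3}N^{1/3}+\Gamma^{1/2}R^{1/2}+1\le\Gamma(N^{1/3}+R^{1/2}+1).\qquad\square$$

**Preparations for Lemmas 3–5.** Let the noises have a common positive density $f$, with $\log f$ Lipschitz with constant $\Lambda$. Since $2p\delta<1$, some such $f$ satisfies N1 and N2. Write $E^{(t)}$ for expectation over a single input $(t+\xi,U)$. For $|u|\le1/\Lambda$ we have $|f(x-u)/f(x)-1|\le2\Lambda|u|$. Hence, for bounded $\phi$,
$$|E^{(t+u)}\phi-E^{(t)}\phi|\le2\Lambda|u|\,E^{(t)}|\phi|.\tag{6}$$

Let $c_f=1/(8\Lambda^2)$. Suppose that $j$ successive inputs are shifted by predictable amounts of size at most $u$, where $ju^2\le c_f$. The likelihood ratio has second moment at most $(1+4\Lambda^2u^2)^j\le2$. So the shifted law $\tilde P$ satisfies
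$$\tilde P(\mathcal E)\le(2P(\mathcal E))^{1/2}\quad\text{for every event }\mathcal E.\tag{7}$$

Let $Q$ be a random polynomial of degree at most $r$, with coefficients uniform on a fixed nondegenerate box. Choose the box so that $Q\in\mathcal H_\alpha$ and, if $r\ge1$, $Q'\ge2c_2>0$ on $[0,1]$. Expectation over $Q$ is denoted by $\mathbf E$. Abbreviate $J(t)=J_r(t/n,\varepsilon)$. We use the following fact for $t\ge r+1$:

**(V)** *A set of polynomials any two of which differ by at most $C\varepsilon$ at $x_k,\dots,x_{k+t}$ has probability at most $C'/J(t)$.*

Indeed, by Lagrange interpolation the $j$-th derivative of a difference at $x_k$ is $O(\min\{1,\varepsilon(n/t)^j\})$, and passing to Taylor coefficients at $x_k$ preserves volume.

In Lemmas 3 and 4, let $k_0=\lceil n/2\rceil$ and $\varphi(x)=c(x-x_{k_0})_+^\alpha$, with $c$ so small that $Q+\varphi\in\mathcal H_\alpha$. Let $l$ be the first index with $\varphi(x_l)\ge10\varepsilon$. Then $T=l-k_0\asymp n\varepsilon^{1/\alpha}$ and $\varphi(x_l)\le11\varepsilon$. The law of $M_{k_0}$ is the same under $Q$ and $Q+\varphi$. Throughout, conditioning on $M_k=s$ means restarting the recursion from $s$ at time $k$.

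**Proof of Lemma 3.** Here $T\asymp\varepsilon^{-2}$. Fix $Q$ and a large constant $K$. Call time $j$ *bad* if $|\hat\theta_j-Q(x_j)|>K\varepsilon$. Let $\mathcal E_k$ be the event that, for every $1\le t\le T$, at most $t/4$ of the times $k,\dots,k+t-1$ are bad. Define
$$G_k(Q)=\{s:\ P_Q(\mathcal E_k^c\mid M_k=s)\le1/4\},\qquad k_0\le k<l.$$

Proceeding from left to right, cover the indices $k$ at which $\mathcal E_k$ fails by disjoint intervals, in each of which more than a quarter of the times are bad. These intervals lie in $[k_0,l+T)$, and each time is bad with probability at most $1/K$. Therefore $\sum_kP_Q(\mathcal E_k^c)\le8T/K$, and
$$\sum_kP_Q(M_k\notin G_k(Q))\le32T/K.$$

Let $v_k(s)=P_{Q+\varphi}(|\hat\theta_l-Q(x_l)|\le5\varepsilon\mid M_k=s)$, and consider $V_k=v_k(M_k)$ under the signal $Q$. By Markov's inequality, $EV_{k_0}\le1/5$ and $EV_l\ge4/5$. The increments have conditional mean zero under $Q+\varphi$, so (6) gives $|\mu_k|\le22\Lambda\varepsilon w_k$. For $K$ large enough, Lemma 6 with $\mathcal V_k=v_k(G_k(Q))$ yields
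$$\sum_{k_0\le k<l}|G_k(Q)|\ge c\varepsilon^{-3}.\tag{8}$$

Next we show that one state serves few polynomials. Suppose that a polynomial of degree at most $r$ is bounded by $u$ at half or more of the points $x_k,\dots,x_{k+t-1}$, where $t\ge2r+2$. Then it is bounded by $C_ru$ on $[x_k,x_{k+2t}]$, for some $C_r\ge2$ depending only on $r$. To see this, interpolate at $r+1$ of those points whose indices are at least $\lfloor t/(2r+2)\rfloor$ apart.

Let $s\in G_k(Q)\cap G_k(\tilde Q)$ and $t_*=\min\{T,c_f/(2C_rK\varepsilon)^2\}\asymp T$. We claim that
$$|Q-\tilde Q|\le2C_rK\varepsilon\ \text{ on }[x_k,x_{k+t}]\quad\text{for all }t=2^i(2r+2)\le t_*.$$
For $i=0$ this holds because $g_k(s)$ is within $K\varepsilon$ of both $Q(x_k)$ and $\tilde Q(x_k)$, and $1/n=o(\varepsilon)$.

Assume the claim for $t$, and run the recursion from $s$ under $\tilde Q$. More than a quarter of the times $k,\dots,k+t-1$ are bad for $\tilde Q$ with probability at most $1/4$. By (7), more than a quarter are bad for $Q$ with probability at most $2^{-1/2}$. These bounds add up to less than one, so on some output path neither happens. Hence $|Q-\tilde Q|\le2K\varepsilon$ at half or more of these points, and the claim follows for $2t$.

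By (V), $\mathbf E|G_k(Q)|\le CS/J(T)$. Averaging (8) over $Q$ gives $S\ge cJ(T)\varepsilon^{-3}/T$, which is the assertion. □

**Proof of Lemma 4.** For $k\in K_n$, now let
$$G_k(\theta)=\Big\{s:\ P_\theta\Big(\max_{k\le j\le n}|\hat\theta_j-\theta_j|>\varepsilon\ \Big|\ M_k=s\Big)\le n^{-2}\Big\}.$$
By Markov's inequality, $P_\theta(M_k\notin G_k(\theta))\le n^{-2}$. Put $m=\lfloor c_f/(4\varepsilon^2)\rfloor=o(n)$. If $k+m\le n$, then
$$G_k(\theta)\cap G_k(\tilde\theta)\ne\emptyset\quad\Longrightarrow\quad|\theta_{k+j}-\tilde\theta_{k+j}|\le2\varepsilon,\quad0\le j\le m.\tag{9}$$
Otherwise, consider the first violating $j$. By (7), the output at time $k+j$ would be within $\varepsilon$ of both signals with positive probability, which is impossible.

Fix $Q$. Let an adversary shift each input by at most $2\varepsilon$ in order to drive the output away from $Q$; adversarial biases of this kind are studied for coins in [9]. The value of this game is given by $v_l(s)=I\{|g_l(s)-Q(x_l)|\le\varepsilon\}$ and
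$$v_k(s)=I\{|g_k(s)-Q(x_k)|\le\varepsilon\}\min_{|u|\le2\varepsilon}E^{(Q(x_k)+u)}v_{k+1}(F_k(s,\cdot)).$$
We have
$$s\in G_k(\tilde\theta)\ \text{ and }\ \max_{k\le j\le l}|\tilde\theta_j-Q(x_j)|>2\varepsilon\quad\Longrightarrow\quad v_k(s)\le n^{-2}.\tag{10}$$
Indeed, the adversary can imitate $\tilde\theta$ until the first $j$ at which the difference exceeds $2\varepsilon$. Hence $v_k(s)\le P_{\tilde\theta}(|\hat\theta_j-Q(x_j)|\le\varepsilon\mid M_k=s)\le n^{-2}$.

Under the signal $Q$, let $V_k$, $k_0\le k\le l$, be the process $v_k(M_k)$ stopped when first $M_k\notin G_k(Q)$. Then $EV_l\ge1-1/n$. By (10) with $\tilde\theta=Q+\varphi$, we have $EV_{k_0}\le2n^{-2}$.

Before stopping, the increment has mean zero under the minimizing shift, so (6) gives $|\mu_k|\le4\Lambda\varepsilon w_k$. It also gives $E^{(Q(x_k))}v_{k+1}(F_k(M_k,\cdot))\le2V_k$, whence $w_k\le3V_k$. Put
$$A_k(Q)=\{s\in G_k(Q):v_k(s)>n^{-2}\}.$$
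Lemma 6 applies with $\mathcal V_k=v_k(A_k(Q))$ and $R=0$. It gives $\sum_{k_0\le k<l}|A_k(Q)|\ge c\varepsilon^{-3}$.

By (9) and (10), two polynomials whose sets $A_k$ share a state differ by at most $2\varepsilon$ at all times from $k$ to $\max\{l,k+m\}$. So (V) gives $\mathbf E|A_k(Q)|\le CS/J(\max\{l-k,m\})$. Summing over $k$ proves the lemma. □

**Proof of Lemma 5.** Keep $m$ and the sets $G_k(\theta)$ from the last proof. We may assume that $|g|\le B$. Both $n\varepsilon^3$ and $1/(n\varepsilon^2)$ tend to zero as powers of $n$. Since the recursion is autonomous, the proof of (9) also applies to two different starting times $k,\tilde k\le n-m$:
$$G_k(\theta)\cap G_{\tilde k}(\tilde\theta)\ne\emptyset\quad\Longrightarrow\quad|\theta_{k+j}-\tilde\theta_{\tilde k+j}|\le2\varepsilon,\quad0\le j\le m.\tag{11}$$
We shall extract a clock from the recursion and apply Lemma 6 on the time scale of that clock.

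*Step 1: two signals.* Let $l=\lfloor3n/4\rfloor$, $T=\lceil m\log^An\rceil$ and $k_0=l-T$. Take a smooth $\chi$ supported in $[-1,1]$ with $\chi(u)=u$ for $|u|\le1/2$. Put
$$\varphi(x)=c(T/n)^\alpha\chi\big(n(x-x_l)/T\big),\qquad\theta^0=Q,\qquad\theta^1=Q+\varphi.$$
For small $c$ both signals lie in $\mathcal H_\alpha$, and their derivatives lie in $[c_2,B]$. They coincide up to time $k_0$ and at time $l$. Since $\alpha>1$ and $(m/n)^\alpha\approx\varepsilon$, we can fix $A>0$ so that $\varphi(x_{l+m})/\varepsilon\to\infty$. Then
$$G_k(\theta^i)\cap G_l(\theta^{1-i})=\emptyset,\qquad k_0\le k\le l,\quad i=0,1.\tag{12}$$
Otherwise (11) with $j=0$ would give $|k-l|\le Cn\varepsilon$, and then (11) with $j=m$ would give $\varphi(x_{l+m})\le C\varepsilon$.

*Step 2: the closed loop.* Feed the recursion with its own output plus noise. This defines a homogeneous Markov chain with transition operator $\mathsf K\phi(s)=E^{(g(s))}\phi(F(s,\cdot))$. Let $v(s)$ be the probability that this chain, started at $s$, hits $G_l(\theta^1)$ before $G_l(\theta^0)$. Outside these two sets, $\mathsf Kv=v$.

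Under the true signal $\theta^i$, let $\tau$ be the first $k\ge k_0$ at which $M_k\notin G_k(\theta^i)$ or $M_k\in G_l(\theta^0)\cup G_l(\theta^1)$. Then $\tau\le l$, and by (12), $v(M_\tau)=i$ with probability at least $1-1/n$. The law of $M_{k_0}$ does not depend on $i$. So for at least one of the two signals, which we now fix and call $\theta$,
$$|Ev(M_\tau)-Ev(M_{k_0})|\ge1/3.$$
Before $\tau$ we have $|g(M_k)-\theta_k|\le\varepsilon$. By (6), the increments of $v(M_k)$ therefore satisfy $|\mu_k|\le2\Lambda\varepsilon w_k$.

*Step 3: the clock.* Let $s\in G_k(\theta)$. Until its first error larger than $\varepsilon$, the closed loop shifts the true inputs by at most $\varepsilon$. By (7), such an error occurs within $m$ steps with probability at most $\sqrt2/n$. Hence
$$|\mathsf K^jg(s)-\theta_{k+j}|\le2\varepsilon,\qquad0\le j\le m.\tag{13}$$
Define
$$y=\frac1m\sum_{j=0}^{m-1}\mathsf K^jg,\qquad\bar\theta_k=\frac1m\sum_{j=0}^{m-1}\theta_{k+j},\qquad Z_k=y(M_k)-\bar\theta_k.$$
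Then $|Z_k|\le2\varepsilon$ for $k_0\le k<\tau$, and $EZ_\tau^2\le4\varepsilon^2+4B^2/n\le5\varepsilon^2$.

Let $b_k$ and $\zeta_k^2$ be the conditional first and second moments of $Z_{k+1}-Z_k$. Since $\mathsf Ky-y=(\mathsf K^mg-g)/m$, (13) and (6) give $|b_k|\le C\varepsilon^3+C\varepsilon\zeta_k$ for $k<\tau$.

With sums over $k_0\le k<\tau$, put $\Sigma=E\sum\zeta_k^2$. Summing the increments of $Z_k^2$ gives
$$\Sigma\le5\varepsilon^2+4\varepsilon E\sum|b_k|\le CT\varepsilon^4+C\varepsilon^2(T\Sigma)^{1/2}.$$
Consequently
$$\Sigma\le CT\varepsilon^4,\qquad E\sum|b_k|\le CT\varepsilon^3.\tag{14}$$

*Step 4: change of time.* Let $\nu=2n/c_2$, so that $\nu(\bar\theta_{k+1}-\bar\theta_k)\ge2$. Assign to step $k$ the new time
$$t_k=\max_{k_0\le j\le k}\big(\lceil\nu y(M_j)\rceil+k-j\big).$$
These integers are adapted, strictly increasing and confined to a nonrandom finite range. Moreover, $0\le t_k-\nu y(M_k)\le1+W_k$, where
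$$W_k=\max_{k_0\le j\le k}\big(\nu(Z_j-Z_k)-(k-j)\big).$$
We have $W_{k_0}=0$ and $W_{k+1}=(W_k-1-\nu(Z_{k+1}-Z_k))_+$.

Put $D=n^2\varepsilon^4\log^{A+1}n\ge1$. Let $\Psi$ vanish on $(-\infty,0]$ and have derivative $\min\{x/D,1\}$ for $x\ge0$. Taylor's formula at $W_k-1$ gives
$$E[\Psi(W_{k+1})\mid\text{past}]\le\Psi(W_k)-I\{W_k\ge D+1\}+\nu|b_k|+\nu^2\zeta_k^2/(2D).$$
By (14),
$$E\,\#\{k_0\le k<\tau:\ W_k\ge D+1\}\le CT\big(n\varepsilon^3+n^2\varepsilon^4/D\big)=o(\varepsilon^{-2}).\tag{15}$$

Let $k(t)=\min\{k\ge k_0:\ k=\tau\text{ or }t_k\ge t\}$, which is a stopping time, and put $V_t=v(M_{k(t)})$. Here $t$ runs over a nonrandom integer interval containing all possible $t_k$ and $t_k+1$. This process performs step $k$ at time $t_k$ and otherwise stands still. By Step 2 it satisfies the assumptions of Lemma 6 with $\eta=2\Lambda\varepsilon$.

Let $\mathcal G(\theta)=\bigcup_{k_0\le k\le l}G_k(\theta)$ and
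$$\mathcal V_t=\{v(s):\ s\in\mathcal G(\theta),\ 0\le t-\nu y(s)\le D+2\}.$$
Then $N\le(D+3)|\mathcal G(\theta)|$, and $R=o(\varepsilon^{-2})$ by (15). Hence, for every $Q$,
$$|\mathcal G(Q)|+|\mathcal G(Q+\varphi)|\ge c\varepsilon^{-3}/D.\tag{16}$$

*Step 5: counting.* Cut $[k_0,l]$ into at most $CT/(n\varepsilon)$ blocks of length at most $n\varepsilon$. Suppose that $s\in G_k(Q)\cap G_{\tilde k}(\tilde Q)$, with $k$ and $\tilde k$ in the block beginning at $k'$. By (11) and the Lipschitz property, $|Q-\tilde Q|\le C\varepsilon$ at $x_{k'},\dots,x_{k'+m}$. The same holds if $\varphi$ is added to both signals.

By (V), the left side of (16) therefore has expectation at most $CST/(n\varepsilon J(m))$. Since $T\approx\varepsilon^{-2}$, $D\approx n^2\varepsilon^4$ and $J(m)/\varepsilon\approx n^\kappa$, we obtain
$$S\ge\frac{c\,nJ(m)}{\varepsilon^2TD}\approx\frac{n^\kappa}{n\varepsilon^3}.\qquad\square$$
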